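# The Price of Learning an Orthogonal Dictionary Online: A Tight Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online dictionary learning saves memory by discarding each sample after use. This paper determines how many extra samples this costs when the noise is strong. We consider an $N\times N$ orthogonal dictionary, Bernoulli–Gaussian codes, and Gaussian noise of variance $\sigma^2$. In the high-noise regime, every algorithm that reads $T$ samples $K$ times with $S$ bits of memory needs $TKS=\Omega(N^4\sigma^8)$ to recover a constant fraction of the atoms. The bound places no restriction on the update rule or the running time, and it uses no hardness conjecture. With memory of the size of the dictionary, it applies once $\sigma^2$ exceeds $N$ by a logarithmic factor. The optimal online sample complexity is then $\tilde\Theta(N^2\sigma^8)$, whereas the offline one is $\Theta(N\sigma^8)$. Under stronger noise, finding even one atom in one pass takes $N^{4\pm o(1)}\sigma^8/S$ samples for all memory sizes from nearly $N$ to $N^2$. A one-pass polynomial-time algorithm attains both bounds. The proof rests on a three-fold symmetry among orthonormal bases of $\mathbb R^4$.

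## I. Introduction

Orthogonal dictionary learning (ODL) seeks an orthonormal basis in which given signals are sparse. Batch methods recover the basis one atom at a time [2], [3], or all at once by maximizing an $\ell_p$-norm over the orthogonal group [4]–[6]. These methods revisit the whole data set in every iteration.

Xue and Lau [1] proposed an online Frank–Wolfe method that keeps only $\mathcal O(N^2)$ numbers. They proved convergence to stationarity and named sample complexity and federated learning as directions for further work. Other streaming methods are analyzed in [7], [8]. Each of these results concerns one particular algorithm. They leave open a more basic question: *how many samples does the best online algorithm need, and is this more than an offline algorithm needs?*

Two lines of work come close to this question. The first concerns running time. For independent component analysis (ICA), Auddy and Yuan [9] show that order $N$ samples suffice statistically, while low-degree polynomial methods need order $N^2$. Such a bound covers a restricted class of algorithms and does not address memory.

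The second line proves unconditional memory bounds [10]–[13]. The closest result is due to Dudeja and Hsu [13]. They consider a single non-Gaussian direction in otherwise Gaussian data, with a polynomially weak signal. When the fourth moment is the first informative one, they show that samples $\times$ passes $\times$ bits must be of order at least $N^3$, up to the signal-to-noise factor. This result does not carry over to ODL. An atom of an orthogonal dictionary is determined by the other atoms, so it cannot be hidden in a known background. Moreover, with $N^2$ bits of memory, a bound of order $N^3$ says no more than the offline limit.

The contributions of this paper are the following.

- **Unconditional Lower Bound.** We prove $TKS=\Omega(N^4\sigma^8)$ for weak recovery of the dictionary at high noise (Theorem 2). It follows from a bound for interactive distributed protocols (Theorem 1), and it holds for ICA with any symmetric sub-Gaussian source. To our knowledge, it is the first unconditional separation between online and offline dictionary learning.
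- **Tradeoff for a Single Atom.** If $TS\le N^{4-\varepsilon}\sigma^8$, a one-pass algorithm cannot find any atom (Theorem 3). Thus a method that stores one atom needs almost $N$ times as many samples as a method that stores a matrix.
- **Matching Algorithms.** A one-pass polynomial-time algorithm attains these bounds (Theorem 4), and the offline sample complexity is $\Theta(N\sigma^8)$ (Theorem 5).

The lower bounds are tight only under strong noise. Some such condition is necessary, but we do not determine the weakest one (Remark 2).

Section II gives the model. Sections III and IV present the lower and upper bounds. Section V gives application examples, and Section VI concludes.

*Notations:* The columns (atoms) of $D$ are $d_1,\dots,d_N$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|A\|_4^4=\sum_{i,j}A_{ij}^4$, and $\mathrm{sym}(A)=(A+A^{\mathsf T})/2$. The law of a function $f$ under $P$ is $fP$, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We set $L=\ln(N\sigma)$ and $\xi=(N\sigma)^{-20}$. The letters $C,c$ denote positive constants, $N$ is assumed sufficiently large, and a tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides powers of $L$.

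## II. Signal Model and Problem Formulation

### A. Signal Model

The samples are independent and have the form
$$y_t=Dx_t+\sigma w_t,\qquad D\in\mathbb O(N),\quad w_t\sim\mathcal N(0,I),\quad \sigma\ge1, \tag{1}$$
with $x_t$ independent of $w_t$.

**Assumption 1.** The entries of $x_t$ are i.i.d. and symmetric, and $\mathbb E e^{ux}\le e^{u^2/2}$ for all real $u$.

The Bernoulli–Gaussian law $\mathcal{BG}(\theta)$ used in [1]–[5] satisfies this assumption. Algorithms may know $\sigma$ and the law of $x_t$. In the lower bounds, $D$ is drawn from the Haar measure. The upper bounds hold for every $D$.

For an estimate $\hat D\in\mathbb R^{N\times N}$ with $\|\hat D\|\le1$, we use
$$\mathrm{Score}(\hat D)=\frac1N\|\hat D^{\mathsf T}D\|_4^4\in[0,1].$$
The score equals $1$ exactly when $\hat D$ is $D$ up to the order and signs of the atoms. The recovery error reported in [1], [4] is $1-\mathrm{Score}$.

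### B. Online Algorithms and Protocols

**Definition 1** (Online Algorithm). A $(T,S,K)$-algorithm reads $y_1,\dots,y_T$ in order, $K$ times, and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the time, the old state, the current sample and a random seed. The output is a function of the last state and the seed.

**Definition 2** (Protocol). An $(n,B,b)$-protocol has $n$ nodes, each holding a block of $B$ samples. The nodes broadcast messages of fixed lengths on a fixed schedule, and each sends at most $b\ge1$ bits in total. A message may depend on the sender's block, all earlier messages and a shared seed. The output is a function of the seed and the *transcript*, that is, the list of all messages.

By the standard reduction [13], [14], a $(T,S,K)$-algorithm gives a $(\lceil T/B\rceil,B,KS)$-protocol: each node runs the algorithm through its block and broadcasts the state. Since we average over $D$, we may fix the seed when proving lower bounds.

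## III. Lower Bounds

We first treat general protocols and then specialize to online ODL.

### A. Lower Bound for General Protocols

Define
$$H_+=\frac12\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad H_-=\mathrm{diag}(-1,1,1,1)\,H_+ .$$
For a set $J$ of four indices, let $H^J_\pm$ act as $H_\pm$ on the coordinates in $J$ and as the identity elsewhere. We call $DH_+^J$ and $DH_-^J$ the *companions* of $D$ at $J$. The following lemma expresses the classical symmetry of the 24-cell [15].

**Lemma 1** (Three-Fold Symmetry). Identify dictionaries that differ only in the order and signs of the atoms.

1. Each of $D$, $DH_+^J$, $DH_-^J$ has the other two as its companions at $J$.
2. For $s\in\{\pm1\}^N$, let $\chi_J(s)=\prod_{i\in J}s_i$. Left multiplication by $\mathrm{diag}(s)$ fixes $H_+^J$ and $H_-^J$ if $\chi_J(s)=1$, and exchanges them otherwise.

*Proof:* See Appendix B.

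By part 2, the two companions differ only in the parity of four signs. A short message cannot carry most of the $\binom N4$ parities, even if the sender knows $D$. By part 1, the pair of companions has the same law as the pair formed by $D$ and one companion. The next lemma joins these two facts. It charges the distance between any two laws to the third.

**Lemma 2** (Three-Point Inequality). Let $Q_0,Q_1,Q_2$ be laws of a transcript with a common finite support. For a proper prefix $v$, let $Q_\omega(v)$ be its probability and $q_\omega^v$ the conditional law of the next message. Then, with indices modulo $3$,
$$h^2(Q_0,Q_1)\le9\sum_{\omega=0}^2\sum_vQ_\omega(v)\,h^2(q^v_{\omega+1},q^v_{\omega+2}). \tag{2}$$

*Proof:* See Appendix B.

Let $P_D$ be the law of one block. Call $B$ *admissible* if $L^5\le B\le\sigma^8/(C_0L)$, where $C_0$ is a large absolute constant. Put
$$\Delta=\frac B{\sigma^8},\qquad \eta=\frac{Bb+N^2b^2L^4}{N^4\sigma^8}.$$

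**Lemma 3** (A Short Message Separates Few Companions). Let $B$ be admissible. For every $D$ and every function $f$ of a block that takes at most $2^b$ values,
$$\binom N4^{-1}\sum_Jh^2\big(fP_{DH_+^J},\,fP_{DH_-^J}\big)\le C\eta .$$

*Proof:* See Appendix C.

After conditioning on magnitudes, Lemma 3 becomes a planted-parity bound of the kind studied by Dagan and Shamir [12].

**Theorem 1** (Lower Bound for Protocols). Under Assumption 1, every $(n,B,b)$-protocol with admissible $B$ satisfies
$$\mathbb E\,\mathrm{Score}\le C\big(n\eta+N^{-1/2}\big).$$

*Proof:* See Appendix D.

### B. Lower Bounds for Online ODL

**Theorem 2** (Memory–Sample Lower Bound). Under Assumption 1, let $\sigma\ge\ln N$ and $T\ge\sigma^8$. Every $(T,S,K)$-algorithm satisfies
$$\boxed{\ \mathbb E\,\mathrm{Score}\le C\,\frac{TKS}{N^4\sigma^8}\Big(1+\frac{N^2KS\,L^5}{\sigma^8}\Big)+\frac C{\sqrt N}\ } \tag{3}$$
with an absolute constant $C$. In particular, if $\sigma^8\ge N^2KSL^5$, an expected score bounded away from zero requires $TKS=\Omega(N^4\sigma^8)$.

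*Proof:* Apply Theorem 1 with $B=\lfloor\sigma^8/(C_0L)\rfloor$, $n=\lceil T/B\rceil\le2T/B$ and $b=KS$. ∎

Theorem 2 still allows a small fraction of the atoms to be found. For one pass and stronger noise, this is also impossible.

**Theorem 3** (Lower Bound for a Single Atom). Under Assumption 1, fix $\varepsilon\in(0,1]$. Let $\sigma\ge N$, $1\le S\le N^3$ and $TS\le N^{4-\varepsilon}\sigma^8$. If a $(T,S,1)$-algorithm outputs at most $N$ unit vectors $\hat d_a$, then
$$\mathbb P\Big(\max_{a,i}|\langle\hat d_a,d_i\rangle|\ge N^{-1/8}\Big)\le\frac{C_\varepsilon}N .$$

*Proof:* See Appendix E.

## IV. Matching Algorithms

In this section the codes are $\mathcal{BG}(\theta)$. We fix $\theta\in(0,1)$ and an accuracy $\delta\in(0,1/4]$, and constants may depend on both. A unit vector *finds* $d_i$ if it is within distance $\delta$ of $d_i$ or $-d_i$.

### A. An Optimal Online Algorithm

Let $\bar y=y/\sqrt{\theta+\sigma^2}$. The coordinates of $D^{\mathsf T}\bar y$ are independent, with unit variance and fourth cumulant $\kappa=3\theta(1-\theta)/(\theta+\sigma^2)^2$. Hence, for symmetric $A$, a mini-batch of size $M$ gives the unbiased estimate
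$$\hat{\mathcal P}(A)=\frac1\kappa\Big(\frac1M\sum_t(\bar y_t^{\mathsf T}A\bar y_t-\mathrm{Tr}A)\,\bar y_t\bar y_t^{\mathsf T}-2A\Big)$$
of the projection $\mathcal P(A)=\sum_i(d_i^{\mathsf T}Ad_i)\,d_id_i^{\mathsf T}$. Eigenmatrices of the cumulant operator go back to Cardoso and Souloumiac [16], and random contractions are a standard way to extract atoms [17]. Algorithm 1 combines these ideas with a noisy power method [18].

> **Algorithm 1: Online Eigenmatrix Iteration**
>
> Each time step uses a new mini-batch for $\hat{\mathcal P}$.
>
> **1. Initialization:** Draw a uniformly random projector $\Pi$ of rank $q$ and a standard Gaussian matrix $G$. Set $A_0=\sqrt{N/q}\;\mathrm{sym}(G\Pi)$.
>
> **2. Matrix Iteration:** For $k=1,\dots,k_0=\lceil\log_2N\rceil$, set $A_k=(N/q)\,\mathrm{sym}\big(\hat{\mathcal P}(A_{k-1})\Pi\big)$.
>
> **3a. One Atom:** Starting from a random unit vector $u$, repeat $\mathcal O(\ln^2N)$ times: replace $u$ by $\hat{\mathcal P}(A_{k_0})u$ and normalize.
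>
> **3b. Whole Dictionary** ($q=N$): Run Steps 1–2 in parallel for $m=\lceil C\ln N\rceil$ independent draws of $G$. Form $\hat A^{(l)}=\hat{\mathcal P}(A^{(l)}_{k_0})$. For each $s\in\{\pm1\}^m$, compute the top eigenvector of $m^{-1}\sum_ls_l\hat A^{(l)}$. Keep it if the top eigengap is at least $0.4$ and its inner products with all vectors kept so far have modulus below $3/4$.

Each $A_k$ is stored in factored form with $\mathcal O(Nq)$ numbers, and the sums are accumulated one sample at a time.

**Theorem 4** (Guarantees of Algorithm 1). Algorithm 1 makes one pass and runs in time polynomial in $N$ and $\sigma$. For every $D$, each of the following holds with probability at least $0.9$.

1. With Step 3b, it finds all $N$ atoms using $T=\mathcal O(N^2\sigma^8\ln^2N)$ and $S=\mathcal O(N^2L\ln N)$.
2. With Step 3a and $\ln^6N\le q\le N$, it finds one atom using $T=\mathcal O(N^3\sigma^8\ln^6N/q)$ and $S=\mathcal O(NqL)$.

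*Proof:* See Appendix F.

In part 1, the polar factor of the matrix of kept vectors has score at least $1-8\delta^2$.

### B. Comparison with Offline Learning

The next theorem supplies the offline benchmark. Its proof uses standard arguments.

**Theorem 5** (Offline Sample Complexity). With unlimited memory, $\mathcal O(N\sigma^8)$ samples suffice to find all atoms with probability $1-e^{-N}$. If $\sigma\ge C$, an expected score of $1/2$ requires $\Omega(N\sigma^8)$ samples.

*Proof:* See Appendix G.

**Remark 1** (Impact of the Memory Size). For $\sigma$ at most polynomial in $N$, Theorems 2–5 give the following sample complexities.

| Task | Memory | Noise | Samples |
|---|---|---|---|
| Whole dictionary | unlimited | $\sigma\ge C$ | $\Theta(N\sigma^8)$ |
| Whole dictionary, $\tilde{\mathcal O}(1)$ passes | $\tilde\Theta(N^2)$ | $\sigma^2\ge N\ln^CN$ | $\tilde\Theta(N^2\sigma^8)$ |
| One atom, one pass | $N\ln^8N\le S\le N^2$ | $\sigma\ge N$ | $N^{4\pm o(1)}\sigma^8/S$ |

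Discarding the data therefore costs a factor $\tilde\Theta(N)$ in samples. In the last two rows, unlimited computation does essentially no better than polynomial time.

**Remark 2** (Impact of the Noise Level). If $\sigma$ is polylogarithmic in $N$, all the samples used in Theorem 5 fit into $\tilde{\mathcal O}(N^2)$ bits, so no separation is possible at that memory size. For $S=\tilde{\mathcal O}(N^2)$, the bound (3) gives a polynomial separation once $\sigma^2\ge N^{3/4+\varepsilon}$, and it is tight once $\sigma^2\ge N\ln^CN$. The optimal online sample complexity at intermediate noise levels remains open.

## V. Application Examples

*Example 1 (Streaming on an Edge Device).* The Frank–Wolfe method of [1], run with $\mathcal O(L)$ bits per number, is a $(T,\tilde{\mathcal O}(N^2),1)$-algorithm. For $\sigma^2\ge N\ln^CN$ it needs $\tilde\Omega(N^2\sigma^8)$ samples. No change of objective, step size or momentum can remove this requirement.

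*Example 2 (Iterative Batch Solvers).* An iteration of the fixed-point methods in [4], [5] is one pass with $\mathcal O(N^2)$ numbers of working memory. At the same precision, with $\sigma\ge N$ and the offline sample size $T=\mathcal O(N\sigma^8)$, these methods need $\tilde\Omega(N)$ iterations.

*Example 3 (Federated Learning).* Suppose each device holds an admissible number $B\ge N^2bL^4$ of samples. By Theorem 1, weak recovery needs $\Omega(N^4\sigma^8/B)$ bits of communication in total, for any number of rounds.

## VI. Conclusion

At high noise, an online learner with dictionary-sized memory needs $\tilde\Theta(N)$ times as many samples as an offline learner, and a simple matrix iteration is optimal up to logarithmic factors. The main open problem is whether this gap persists at every noise level at which the data set is too large to store. A second one is to determine the tradeoff for memory sizes above $N^2$.

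## Appendix A: Auxiliary Lemmas

We use the following standard facts: $h^2\le\mathrm{KL}$, $h^2\le\chi^2$, $h^2\le2\,\mathrm{TV}$, and $P(\mathcal E)\le2Q(\mathcal E)+2h^2(P,Q)$. Also, $\mathrm{KL}\le Ch^2$ when the density ratio lies in $[1/3,3]$.

Put $z_t=y_t/\sigma$. A coordinate of $D^{\mathsf T}z_t$ has density proportional to $\exp(-u^2/2+g(u/\sigma))$. Here $g$ is the cumulant generating function of the law of $x$ tilted by $e^{-x^2/(2\sigma^2)}$. The function $g$ is even and satisfies $0\le g(v)\le C+v^2/2$. Its first six derivatives are bounded on $[-1,1]$, uniformly in $\sigma\ge1$. Therefore $\psi(u)=g(u/\sigma)-g''(0)u^2/(2\sigma^2)$ satisfies, for all $u$,
$$|\psi(u)|\le\frac{Cu^4}{\sigma^4},\qquad\Big|\psi(u)-\frac{c_4u^4}{\sigma^4}\Big|\le\frac{Cu^6}{\sigma^6}, \tag{4}$$
where $c_4=g^{(4)}(0)/24$. The density $p_D(z)$ of one sample is $\exp\sum_i\psi(d_i^{\mathsf T}z)$ times a function of $\|z\|$ that does not depend on $D$.

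**Lemma 4.** Let $D$ and $D'$ differ only in $r$ atoms, which span a subspace $V$. Let $z_{t,V}$ be the projection of $z_t$ onto $V$, let $L^5\le B\le\sigma^8$, and put $U=\ln(dP_{D'}/dP_D)$. Under $P_D$, we have $|\mathbb EU|\le C\Delta$ and $\mathbb EU^4\le C\Delta^2$. Moreover, with probability at least $1-\xi$,
$$\max_t\|z_{t,V}\|^2\le CL,\qquad\sum_t\|z_{t,V}\|^8\le CB,\qquad|U|\le C\sqrt{\Delta L}.$$
The constants depend only on $r$.

*Proof:* Write $U=\sum_tu(z_t)$ with $u=\ln(p_{D'}/p_D)$. By (4), $|u|\le C\|z_V\|^4/\sigma^4$. The mean of $u$ is nonpositive under $p_D$ and nonnegative under $p_{D'}$. Hence
$$|\mathbb Eu|\le\int u\,(p_{D'}-p_D)\le\int u^2(p_{D'}+p_D)\le C\sigma^{-8}.$$
For independent centered $X_t$ and $k\ge2$, the Rosenthal inequality in the form of [19] states
$$\Big\|\sum_tX_t\Big\|_{L^k}\le C\sqrt k\,\Big\|\sum_tX_t\Big\|_{L^2}+Ck\,\Big\|\max_t|X_t|\Big\|_{L^k}.$$
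Taking $k=4$ gives the fourth moment bound.

Now take $k=21L$, so that $B^{1/k}\le e$. As $\|z_V\|$ is sub-Gaussian, the three quantities in the statement have $L^k$-norms at most $CL$, $C(B+L^5)$ and $C(\Delta+\sqrt{\Delta L}+L^3/\sigma^4)$, respectively. Since $B\ge L^5$ and $\Delta\le1$, Markov's inequality completes the proof. ∎

**Lemma 5.** Let an estimator output at most $N$ vectors $\hat d_a$ of norm at most one. Let $\rho\ge N^{-1/4}$ and $J=\{1,2,3,4\}$. Let $\mathcal E$ be the event that, for some $a$,
$$|\langle\hat d_a,d_1\rangle|\ge\rho\quad\text{and}\quad|\langle\hat d_a,d_j\rangle|\le\rho/6\ \text{ for }j=2,3,4 .$$
With $D$ Haar, write $\mathbb P$ when the data come from $D$ and $\mathbb P'$ when they come from $DH_+^J$. Then
$$\mathbb P\big(\max_a|\langle\hat d_a,d_1\rangle|\ge\rho\big)\le2\,\mathbb P(\mathcal E),\qquad\mathbb P'(\mathcal E)\le C\rho^{-8}N^{-3}.$$

*Proof:* Given the data, the atoms of the generating dictionary are exchangeable.

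Under $\mathbb P$, take the first $a$ with $|\langle\hat d_a,d_1\rangle|\ge\rho$. At most $36/\rho^2$ atoms have correlation above $\rho/6$ in modulus with $\hat d_a$. Given the data and $d_1$, the probability that one of $d_2,d_3,d_4$ is among them is at most $108/(\rho^2(N-1))\le1/2$. This proves the first bound.

On $\mathcal E$, some $\hat d_a$ has correlation at least $\rho/4$ in modulus with each of the first four atoms of $DH_+^J$. For each $a$, at most $16/\rho^2$ atoms have this property. Exchangeability under $\mathbb P'$ gives $\mathbb P'(\mathcal E)\le N(16/\rho^2)^4/(N-3)^4$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The unit vectors of $\mathbb R^4$ whose coordinates all have modulus $1/2$ are the sixteen vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$. Those with an even number of minus signs are the signed columns of $H_+$. The others are the signed columns of $H_-$. This gives part 2.

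An even vector and an odd vector have inner product $\pm1/2$. So the sixteen vectors split into two signed orthonormal bases in only one way. It also follows that any two of the bases $I,H_+,H_-$ have all mutual inner products equal to $\pm1/2$. Applying the uniqueness in the coordinates of each of the three bases gives part 1. ∎

*Proof of Lemma 2:* Let $a_0,a_1,a_2>0$ have maximum $\bar a$ and minimum $\underline a$. Let $\mathsf A$ and $\mathsf H$ be their arithmetic and harmonic means, with any common weights. Averaging $a_\omega+\bar a\underline a/a_\omega\le\bar a+\underline a$ gives the classical bound
$$\mathsf A-\mathsf H\le\bar a+\underline a-\frac{\bar a\underline a}{\mathsf H}-\mathsf H\le\big(\sqrt{\bar a}-\sqrt{\underline a}\big)^2. \tag{5}$$
For equal weights, we also have $\mathsf A-\mathsf H\ge\frac13(\sqrt{\bar a}-\sqrt{\underline a})^2$. Indeed, replacing $\bar a$ and $\underline a$ by $\sqrt{\bar a\underline a}$ lowers the arithmetic mean by this amount. It leaves the geometric mean unchanged, and the geometric mean is at least $\mathsf H$.

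Put $\Phi(v)=3/\sum_\omega Q_\omega(v)^{-1}$. Summing the last inequality over complete transcripts $\pi$ gives
$$\tfrac13h^2(Q_0,Q_1)\le1-\sum_\pi\Phi(\pi)=\sum_v\Big(\Phi(v)-\sum_m\Phi(vm)\Big),$$
where $vm$ is $v$ followed by the message $m$.

The ratio $\Phi(vm)/\Phi(v)$ is the harmonic mean of the numbers $q^v_\omega(m)$ with weights $\Phi(v)/(3Q_\omega(v))$. The corresponding arithmetic means sum to one over $m$. By (5), the term for $v$ is therefore at most $\Phi(v)\sum_\omega h^2(q^v_{\omega+1},q^v_{\omega+2})$. Finally, $\Phi(v)\le3Q_\omega(v)$ for every $\omega$. ∎

## Appendix C: Proof of Lemma 3

By rotating the data, we may take $D=I$. Write $P_\pm^J$ for the block laws of the companions and $p_\pm^J$ for their one-sample densities.

*Step 1: Conditioning on the magnitudes.* Split the block into its entrywise magnitudes $\mathcal M$ and its signs $s_t\in\{\pm1\}^N$. By Lemma 1, $\mathcal M$ has the same law $\nu_J$ under $P_+^J$ and $P_-^J$. Given $\mathcal M$, the signs have density
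$$\prod_{t\le B}\big(1\pm\beta_t^J\chi_J(s_t)\big),\qquad\beta_t^J=\frac{p_+^J-p_-^J}{p_+^J+p_-^J}(|z_t|), \tag{6}$$
with respect to the uniform law $\mathsf U$. By (4), $|\beta_t^J|\le C\|z_{t,J}\|^4/\sigma^4$.

Let $\nu$ be the law of $\mathcal M$ under $P_I$. Call $J$ *good* for $\mathcal M$ if
$$\frac{d\nu_J}{d\nu}\le4,\qquad\max_t|\beta_t^J|\le\beta_*:=\frac{CL^2}{\sigma^4},\qquad\sum_t(\beta_t^J)^2\le C\Delta .$$
By Lemma 4, the last two conditions fail with $\nu_J$-probability at most $\xi$. For large $C_0$, Lemma 4 also gives $P_+^J(dP_+^J/dP_I>2)\le\xi$. The set $F$ where the first condition fails thus satisfies $\nu_J(F)\le2\nu(F)+\xi\le\nu_J(F)/2+\xi$. Consequently
$$h^2(fP_+^J,fP_-^J)\le4\,\mathbb E_\nu\big[\mathbf 1\{J\text{ good}\}\,h_J^2\big]+C\xi, \tag{7}$$
where $h_J$ is the Hellinger distance between the laws of $f$ under the two densities (6).

*Step 2: Stopping.* Fix $\mathcal M$ and consider only good $J$. By the triangle inequality, it suffices to compare each density in (6) with $\mathsf U$. We treat the plus sign; the minus sign is identical.

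The partial products in (6) form a martingale under $\mathsf U$. Stop it when it first exceeds $2$, and call its final value $\Lambda^J$. The logarithm of a partial product is at most
$$\sum_t\beta_t^J\big(\chi_J(s_t)-\beta_t^J\big)+C\Delta .$$
By Hoeffding's maximal inequality, stopping has probability at most $e^{-c/\Delta}\le\xi$ under (6). So $\Lambda^J$ is a probability density within total variation $\xi$ of (6).

The squared Hellinger distance between the law of $f$ under (6) and $f\mathsf U$ is therefore at most
$$2\sum_{\mathcal A}\mathsf U(\mathcal A)\,\big(\mathbb E_{\mathsf U}[\Lambda^J-1\mid\mathcal A]\big)^2+C\xi, \tag{8}$$
where $\mathcal A$ ranges over the level sets of $f$.

*Step 3: Summing over $J$.* Let $\sum_Jc_J^2=1$ and $X=\sum_Jc_J(\Lambda^J-1)$. Then $X$ is the sum of the martingale differences
$$X_t=\sum_Jc_J\,w_t^J\,\beta_t^J\,\chi_J(s_t),$$
where $w_t^J\in[0,2]$ is determined by the earlier signs. The characters $\chi_J$ are orthonormal. So the conditional variance of $X_t$ is at most $v_t=4\sum_Jc_J^2(\beta_t^J)^2$. Here $v_t\le4\beta_*^2$ and $\sum_tv_t\le C\Delta$.

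A polynomial of degree four in uniform signs has $L^k$-norm at most $k^2$ times its $L^2$-norm [20]. Also, $|X_t|\le N^2\sqrt{v_t}$ by the Cauchy–Schwarz inequality. Conditionally on the earlier signs, for $k\ge2$,
$$\mathbb E|X_t|^k\le v_t^{k/2}\min(k,N)^{2k}\le v_t^{k/2}k^{k+2}N^{k-2}\le Ck!\,v_t\,(CN\beta_*)^{k-2}.$$
It follows that $\ln\mathbb Ee^{\lambda X}\le C\lambda^2\Delta$ for $0<\lambda\le c/(N\beta_*)$.

If $\mathsf U(\mathcal A)=e^{-u}$, Jensen's inequality gives $\mathbb E[X\mid\mathcal A]\le u/\lambda+C\lambda\Delta$. Optimizing over $\lambda$, and then over $(c_J)$, gives
$$\sum_J\big(\mathbb E_{\mathsf U}[\Lambda^J-1\mid\mathcal A]\big)^2\le C\big(\Delta u+N^2\beta_*^2u^2\big).$$
The level sets with $u>b+v$ have total measure at most $e^{-v}$. The average of the right side over $\mathcal A$ is thus at most $C(\Delta b+N^2\beta_*^2b^2)\le CN^4\eta$. Substituting into (8) and (7), and using $\xi\le\eta$, proves the lemma. ∎

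## Appendix D: Proof of Theorem 1

We may assume $n\eta\le1$, so that $n\xi\le N^{-16}$. Fix $D$ and $J$. Let $P_0,P_1,P_2$ be the block laws for $D$ and its two companions.

Let $\mathcal G$ be the event that all their density ratios lie in $[1/2,2]$. By Lemma 4, $P_\omega(\mathcal G)\ge1-C\xi$. Put $\tilde P_\omega=P_\omega(\cdot\mid\mathcal G)$. These laws have density ratios in $[1/3,3]$. Let $Q_\omega$ be the law of the transcript when the blocks are i.i.d. $\tilde P_\omega$.

We bound the term $\omega=0$ in (2). Given a prefix of the transcript, the blocks remain independent. Each is conditioned on a set determined by the prefix. So the conditional law of the next message depends only on the law of the sender's block.

Let $Q_{j,\omega}$ be the law of the transcript when block $j$ has law $\tilde P_\omega$ and the other blocks have law $\tilde P_0$. Then $Q_0\le3Q_{j,1}$. The chain rule for relative entropy gives
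$$\sum_{v:\ j\text{ sends next}}Q_0(v)\,h^2(q_1^v,q_2^v)\le3\,\mathrm{KL}(Q_{j,1}\|Q_{j,2}).$$

Given the other blocks, the transcript is a function $f_j$ of block $j$ with at most $2^b$ values. By convexity and the bound on the density ratios,
$$\mathrm{KL}(Q_{j,1}\|Q_{j,2})\le C\,\tilde{\mathbb E}\,h^2(f_j\tilde P_1,f_j\tilde P_2)\le C\,\mathbb E\,h^2(f_jP_1,f_jP_2)+C\xi .$$
Here $\tilde{\mathbb E}$ and $\mathbb E$ draw the other blocks from $\tilde P_0$ and $P_0$, respectively. The last step uses $\tilde P_0^{\otimes(n-1)}\le2P_0^{\otimes(n-1)}$.

Under $\mathbb E$, the law of $f_j$ does not depend on $J$. We average over $J$, apply Lemma 3, and sum over $j$. The term $\omega=0$ then has mean at most $Cn\eta$.

Now let $D$ be Haar and $J$ uniform. Each companion of $D$ is also Haar and independent of $J$. By Lemma 1, the three terms of (2) have the same mean. Hence $\mathbb Eh^2(Q_0,Q_1)\le Cn\eta$. Removing the conditioning on $\mathcal G$ costs $\mathcal O(n\xi)$ and a constant factor. By exchangeability of the atoms, we may fix $J=\{1,2,3,4\}$.

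In the notation of Lemma 5, with $\rho=N^{-1/4}$, this gives
$$\mathbb P(\mathcal E)\le2\,\mathbb P'(\mathcal E)+Cn\eta\le C\big(N^{-1}+n\eta\big).$$
Since $\|\hat D\|\le1$, we have $\sum_a\langle\hat d_a,d_1\rangle^4\le\max_a\langle\hat d_a,d_1\rangle^2$. Therefore $\mathbb E\,\mathrm{Score}\le\rho^2+2\,\mathbb P(\mathcal E)$. ∎

## Appendix E: Proof of Theorem 3

Constants may now depend on $\varepsilon$. Take $b=S$, $B=\lceil N^2SL^5\rceil$ and $n=\lceil T/B\rceil$. The hypotheses give $\Delta L\le N^{-2}$ and $n\Delta\le2N^{4-\varepsilon}/S$. So $B$ is admissible, $n\xi\le N^{-10}$, and
$$n\eta\le CN^{-\varepsilon},\qquad n\big(\Delta^2+\Delta\sigma^{-4}\big)\le CN^{-\varepsilon}. \tag{9}$$
Node $i$ sends one message. It is a function $f_i$ of its block, and $f_i$ is determined by the earlier messages.

*Step 1: Many heavy quadruples are unlikely.* Given a transcript, call $J$ *heavy* for a dictionary $D'$ if
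$$\sum_{i\le n}h^2\big(f_iP_{D'H_+^J},\,f_iP_{D'H_-^J}\big)>N^{-\varepsilon/2}.$$
By Lemma 3 and (9), the fraction of heavy quadruples is at most $CN^{-\varepsilon/2}$, for every $D'$ and every transcript.

Put $p=\lceil10/\varepsilon\rceil$ and $r=4p$. Split $\{1,\dots,r\}$ into consecutive quadruples $J_1,\dots,J_p$. If $D'$ is Haar and generates the data, its atoms are exchangeable given the transcript. Hence
$$\mathbb P(J_1,\dots,J_p\text{ are all heavy for }D')\le(CN^{-\varepsilon/2})^p\le CN^{-5}. \tag{10}$$

*Step 2: A finite family of rotations.* For $R\in\mathbb O(r)$, put $\mathcal T_R=\sum_{i\le r}(Re_i)^{\otimes4}$. The partial trace of $\mathcal T_R$ is $I$. So all differences $\mathcal T_R-\mathcal T_{R'}$ lie in the space $\mathcal H$ of traceless symmetric 4-tensors, which is irreducible under $\mathbb{SO}(r)$.

Let
$$\Theta_a(R)=\mathcal T_{RH_+^{J_a}}-\mathcal T_{RH_-^{J_a}},\qquad a\le p .$$
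This is the rotation by $R$ of $\Theta_a(I)$, whose entry indexed by $J_a$ equals $1/2$.

Let $\phi$ be a nonzero linear functional on $\mathcal H$. By irreducibility, each $\phi(\Theta_a(R))$ is a nonzero analytic function on the connected group $\mathbb{SO}(r)$. Their product is therefore nonzero somewhere. By compactness of the unit sphere of functionals, there is a finite set $\mathcal F_0$, depending only on $r$, such that
$$\max_{R\in\mathcal F_0}\min_{a\le p}|\phi(\Theta_a(R))|\ge c\|\phi\|\quad\text{for all }\phi. \tag{11}$$

Let $\mathcal F$ consist of $I$, $H_+^{J_1}$, and all $R$ and $RH_\pm^{J_a}$ with $R\in\mathcal F_0$ and $a\le p$. Write $D_R=D\,\mathrm{diag}(R,I)$ and $P_R=P_{D_R}$.

By Lemma 4, all log density ratios within $\mathcal F$ are $\mathcal O(1/N)$ on a common event, which has probability at least $1-C\xi$ under each $P_R$. Let $\tilde P_R$ be $P_R$ conditioned on this event, and let $Q_R$ be the resulting law of the transcript.

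*Step 3: Linearization.* Let $\zeta_t\in\mathbb R^r$ be the coordinates of $z_t$ along $d_1,\dots,d_r$. For $\Theta\in\mathcal H$, put
$$\ell(\Theta)=c_4\sigma^{-4}\sum_{t\le B}\big\langle\Theta,\ \zeta_t^{\otimes4}-\mathbb E_{P_I}\zeta_t^{\otimes4}\big\rangle .$$
By (4) and Lemma 4, $U=\ln(dP_R/dP_I)$ is the sum of three terms:

- the linear term $\ell(\mathcal T_R-\mathcal T_I)$;
- a centered term of variance $\mathcal O(\Delta\sigma^{-4})$;
- a constant of size $\mathcal O(\Delta)$.

On the conditioning event, $e^U=1+U+\mathcal O(U^2)$, and $\mathbb EU^4\le C\Delta^2$. Hence
$$\frac{d\tilde P_R}{d\tilde P_I}=1+\ell(\mathcal T_R-\mathcal T_I)+e_R,\qquad\mathbb E_{\tilde P_I}e_R^2\le C\big(\Delta^2+\Delta\sigma^{-4}\big).$$

Along a transcript, define a distance and a seminorm by
$$\mathsf d_j(R,R')^2=\sum_{i\le j}h^2(f_iP_R,f_iP_{R'}),\qquad\|\Theta\|_j^2=\sum_{i\le j}\mathbb E_{\tilde P_I}\Big[\big(\mathbb E_{\tilde P_I}[\ell(\Theta)\mid f_i]\big)^2\Big].$$
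The density ratios are bounded above and below, so Hellinger distances are comparable to $L^2$ distances of densities. By (9), for $R,R'\in\mathcal F$, each of $\mathsf d_j(R,R')$ and $\|\mathcal T_R-\mathcal T_{R'}\|_j$ is at most $C$ times the other plus $CN^{-\varepsilon/2}$.

Put $W_j=\max_{R\in\mathcal F}\mathsf d_j(R,I)^2$, and suppose $W_j>N^{-\varepsilon/4}$. Then $\|\cdot\|_j$ dominates a linear functional of norm at least $cN^{-\varepsilon/8}$. By (11), some $R\in\mathcal F_0$ satisfies
$$\mathsf d_j\big(RH_+^{J_a},RH_-^{J_a}\big)^2>N^{-\varepsilon/2}\quad\text{for all }a\le p. \tag{12}$$
In particular, $J_1,\dots,J_p$ are all heavy for $D_R$.

*Step 4: The likelihood ratios stay bounded.* Let $Z_j^R$ be the likelihood ratio of $Q_R$ to $Q_I$ for the first $j$ messages. Let $\tau$ be the first $j$ at which some $Z_j^R$ leaves $[1/2,2]$, and put $\tau=n$ if there is no such $j$.

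Up to time $\tau$, each $Z^R$ is a $Q_I$-martingale with increments $\mathcal O(1/N)$. Its total conditional variance is at most $C(W_\tau+n\xi)$. Freedman's inequality [21] shows that an exit with $W_\tau\le N^{-\varepsilon/4}$ has probability at most $C\exp(-cN^{\varepsilon/4})$.

If $W_\tau>N^{-\varepsilon/4}$, then (12) holds with $j=\tau$ for some $R\in\mathcal F_0$. For each $R$, this event is determined by the first $\tau$ messages, and $Z_\tau^R\ge1/3$. So its $Q_I$-probability is at most three times its $Q_R$-probability. Averaged over $D$, the latter is at most $CN^{-5}$ by (10), because $D_R$ is Haar.

Thus, except with probability $CN^{-5}$, we have $Z_n^R\ge1/2$ for $R=H_+^{J_1}$. In the notation of Lemma 5, with $\rho=N^{-1/8}$,
$$\mathbb P(\mathcal E)\le2\,\mathbb P'(\mathcal E)+CN^{-5}\le CN^{-2}.$$
Lemma 5 and a union bound over the $N$ atoms complete the proof. ∎

## Appendix F: Proof of Theorem 4

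*Step 1: Mini-batch noise.* For independent centered $N\times N$ matrices $X_t$, Tropp [22] shows
$$\mathbb E\Big\|\sum_tX_t\Big\|^2\le C\ln N\,\Big\|\sum_t\mathbb EX_t^2\Big\|+C\ln^2N\;\mathbb E\max_t\|X_t\|^2$$
when the $X_t$ are symmetric. The vector $\bar y$ is sub-Gaussian. By the Hanson–Wright inequality, every fixed $L^k$-norm of $\bar y^{\mathsf T}A\bar y-\mathrm{Tr}A$ is $\mathcal O(\|A\|_F)$.

Let $E=\hat{\mathcal P}(A)-\mathcal P(A)$ and $M\ge N^2$, and fix $N$ pairs of unit vectors $u_i,v_i$. Apply the inequality to $E$ and to $\mathrm{diag}(u_i^{\mathsf T}Ev_i)$, bounding the maxima through eighth moments. This gives
$$\mathbb E\|E\|^2\le\frac{C_1N\ln N}{M\kappa^2}\|A\|_F^2,\qquad\mathbb E\max_i(u_i^{\mathsf T}Ev_i)^2\le\frac{C_1\ln N}{M\kappa^2}\|A\|_F^2. \tag{13}$$
Put $\mu=2C_1N^3\ln N/(qM\kappa^2)$, and choose $M\ge N^2$ so that $\sqrt\mu\le1/6$.

*Step 2: Matrix iteration.* Let $\pi_i=(N/q)\|\Pi d_i\|^2$. With probability $1-o(1)$, all $\pi_i=1+\mathcal O(\sqrt{\ln N/q})$. Condition on such a $\Pi$. Then $\pi_i^k=1+\mathcal O(\ln^{-3/2}N)$ for $k\le k_0+1$.

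Put $c_i^{(k)}=d_i^{\mathsf T}A_kd_i$. The $c_i^{(0)}$ are independent $\mathcal N(0,\pi_i)$, and
$$c_i^{(k)}=\pi_ic_i^{(k-1)}+(N/q)\,d_i^{\mathsf T}E_k\Pi d_i ,$$
where $E_k$ is the noise at step $k$. Let $a_k$ be the $L^2$-norm of $\|A_k\|_F$, and let $\gamma_k$ be the $L^2$-norm of $\max_i|c_i^{(k)}-\pi_i^kc_i^{(0)}|$. Then $a_0\le N$, and (13) gives
$$\gamma_k\le\frac{2\sqrt\mu}N\sum_{j<k}a_j,\qquad a_k\le\sqrt{2/q}\;N(2+\gamma_{k-1})+\sqrt\mu\,a_{k-1}.$$
By induction, $a_k\le10N/\sqrt q+2^{-k}N$ and $\gamma_k\le6\sqrt\mu$ for all $k\le k_0$.

Each later mini-batch therefore gives
$$\hat{\mathcal P}(A_{k_0})=\sum_ic_i^{(k_0)}d_id_i^{\mathsf T}+E,\qquad\mathbb E\|E\|^2\le C\mu,\qquad\mathbb E(u^{\mathsf T}Ev)^2\le\frac{C\mu}N, \tag{14}$$
for unit vectors $u,v$ chosen before that mini-batch.

*Step 3: Whole dictionary.* Here $\pi_i=1$. So $\hat A^{(l)}=\sum_ic_{il}d_id_i^{\mathsf T}+F_l$, where the $c_{il}$ are i.i.d. standard Gaussian and $\mathbb E\|F_l\|\le C\sqrt\mu$. Take $\mu=c\delta^2$. With probability at least $0.95$, we have $m^{-1}\sum_l\|F_l\|\le\delta/30$.

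On this event, the Weyl and Davis–Kahan theorems show that every top eigenvector with eigengap at least $0.4$ finds an atom.

Conversely, take $s_l=\mathrm{sign}(c_{il})$. With probability $1-o(1)$, simultaneously for all $i$, the $i$-th eigenvalue of the noiseless combination is at least $0.7$ and all the others are at most $0.1$. So every atom is found. The inner product test keeps exactly one vector for each atom. The sample size is $(k_0+1)M=\mathcal O(N^2\sigma^8\ln^2N)$, and $2^m$ is polynomial in $N$.

*Step 4: One atom.* Take $\mu=c'/\ln^3N$. With probability at least $0.98$, the largest modulus among $N$ standard Gaussians is $\mathcal O(\sqrt{\ln N})$ and exceeds the second largest by at least $c/\sqrt{\ln N}$. By Step 2, the same holds for the $c_i^{(k_0)}$ with probability at least $0.97$. Let $\lambda$ be their largest modulus, $\mathsf g$ the gap, and $d_*$ the corresponding atom.

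Let $\vartheta_0$ be the angle between the initial vector and the line through $d_*$. With probability at least $0.99$, $\cos\vartheta_0\ge c/\sqrt N$. Suppose every step satisfies
$$5\|Eu\|\le\delta\mathsf g,\qquad5|d_*^{\mathsf T}Eu|\le\mathsf g\cos\vartheta_0 .$$
By [18], the tangent of the angle is then at most $\delta$ after $\mathcal O((\lambda/\mathsf g)\ln(\tan\vartheta_0/\delta))=\mathcal O(\ln^2N)$ steps. For small $c'$, (14) and Chebyshev's inequality give these conditions at all steps with probability at least $0.97$. The sample size is $\mathcal O(M\ln^2N)=\mathcal O(N^3\sigma^8\ln^6N/q)$.

*Step 5: Precision.* With probability $1-o(1)$, all stored numbers are at most polynomial in $N\sigma$. Rounding them to $\mathcal O(L)$ bits adds an arbitrarily small inverse polynomial to each noise term. The estimates above absorb this error. ∎

## Appendix G: Proof of Theorem 5

*Upper bound.* For a unit vector $u$, the variable $(u^{\mathsf T}\bar y)^4-3$ has mean $\kappa\|D^{\mathsf T}u\|_4^4$ and bounded variance. Put $\delta'=\delta/3$, and take a $\delta'$-net of the sphere of size $e^{\mathcal O(N)}$.

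Use the median of $\mathcal O(N)$ means, each over $\mathcal O(\kappa^{-2})$ samples. With probability $1-e^{-N}$, this estimates $\|D^{\mathsf T}u\|_4^4$ within $\delta'^2$ at every net point. Retain the points whose estimate is at least $1-3\delta'^2$.

The net point nearest to each atom is retained, because its true value is at least $1-2\delta'^2$. Every retained point has $\|D^{\mathsf T}u\|_\infty^2\ge1-4\delta'^2$, so it finds an atom. Duplicates are removed as in Algorithm 1.

*Lower bound.* By Appendix A, one coordinate of $D^{\mathsf T}z_t$ has density $p\propto\varphi e^\psi$, where $\varphi$ is a centered Gaussian density of bounded variance. By (4) and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(p\|\varphi)\le\int\psi\,(p-\varphi)\le C\sigma^{-4}h(p,\varphi).$$
Hence $\mathrm{KL}(p\|\varphi)\le C\sigma^{-8}$. The mutual information between $D$ and the data is therefore at most $CTN/\sigma^8$.

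For fixed $\hat D$, the function $\|\hat D^{\mathsf T}D\|_4^4$ is $4\sqrt N$-Lipschitz in $D$. It has Haar mean at most $3$, and it is unchanged when an atom changes sign. Concentration on $\mathbb{SO}(N)$ [23] gives $\mathbb P(\mathrm{Score}\ge1/4)\le e^{-cN^2}$.

An expected score of $1/2$ forces $\mathbb P(\mathrm{Score}\ge1/4)\ge1/3$. Fano's inequality then gives $TN/\sigma^8\ge cN^2$. ∎
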